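# On the exact degree of the disturbances that size-independent linear diffusive multiplex control can reject under heterogeneous delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of single integrators that run identical linear time-invariant multiplex protocols, of any order, and interact only through delayed differences between neighbours. We determine the largest degree of the polynomial disturbances that one fixed protocol can reject while stabilising every undirected leader-follower network of bounded weighted degree. The answer is the same for every positive delay bound. Any degree can be rejected if the delays are constant, or time-varying but homogeneous. The largest degree is one if they are heterogeneous and time-varying but equal in the two directions of each link. It is zero if the two directions may differ. The negative results need only smooth periodic delays of arbitrarily small size and rate, on graphs with unit weights and degree at most three. We also show that no protocol of this type stabilises all networks of double integrators from relative positions under heterogeneous time-varying delays.

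## I. Introduction

A protocol for a large network should keep working when agents are added, without being retuned. It should also tolerate delays that differ between links and change over time. Multiplex integral control rejects polynomial disturbances by stacking layers of integrators. We ask how far this is compatible with both requirements when the agents have only relative information.

*Related works.* Multiplex PI control was studied in [3]. Xie and Russo give contraction conditions for rejecting polynomials of any degree, with stability under heterogeneous delays [1] and with size-independent gains under homogeneous delays [2]. Scalability under heterogeneous delays is left open in [1]. Their conditions require a contracting delay-free part, which is absent when integrators receive only delayed relative information.

With relative information, even stability is hard to preserve as the network grows. Fixed-gain consensus of order three or more loses stability when the algebraic connectivity becomes small [4]. Without delays, such fragilities can be removed by redesign, as in serial consensus [5] and scale-free protocols [7]. The extension of serial consensus in [6] admits time-varying transmission delays in its outermost factor. Delayed diffusive coupling is analysed for first-order consensus in [8], [9]. The distortion of agreement trajectories by small delays is studied in [10]. We are not aware of an earlier obstruction, caused by arbitrarily small delays, that covers linear diffusive protocols of every order.

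*Statement of Contributions.* We treat identical linear time-invariant diffusive protocols on undirected networks. Scalability is meant as in [4]: one protocol must work on all networks, but its disturbance gain may depend on the network. In this setting:

1. We find the largest rejectable degree for single integrators in four classes of delays (Proposition 1).
2. We show that a multiple pole at the origin, in any irreducible block of the agent's transfer matrix, lets arbitrarily small delays destabilise some network (Proposition 2).
3. We apply this to formations of higher-order integrators that measure relative positions (Section V).

The negative results are the main contribution. The matching designs adapt known ideas, which are credited where they are used.

## II. Mathematical preliminaries

Kronecker products with identity matrices are left implicit. For a period $T$, let $\omega=2\pi/T$, let $\langle f\rangle$ be the mean of $f$, and use the $L^2$ norm for $T$-periodic signals. For a bounded $T$-periodic delay $\tau\ge0$, define
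$$(\mathcal D_{\tau,s}f)(t)=\int_0^{\tau(t)}e^{-s\sigma}f(t-\sigma)\,d\sigma,\qquad \mathcal D_\tau=\mathcal D_{\tau,0}.$$
This operator is entire in $s$ and has norm at most $\|\tau\|_\infty e^{|s|\|\tau\|_\infty}$. If $y=e^{st}\tilde y$ with $\tilde y$ periodic, then
$$y(t)-y(t-\tau(t))=e^{st}\,[\mathcal D_{\tau,s}(s+\partial_t)\tilde y](t).$$

A *kernel* is a $C^1$ square-matrix function $\Gamma$ on $[0,\infty)$ such that $\Gamma$ and $\dot\Gamma$ decay exponentially. We set
$$\mathcal N_\Gamma f=\Gamma(0)f+\int_0^\infty\dot\Gamma(\sigma)f(\cdot-\sigma)\,d\sigma .$$
This operator multiplies the $j$-th harmonic by $\mathrm ij\omega\,\hat\Gamma(\mathrm ij\omega)$, where $\hat\Gamma$ is the Laplace transform. Finally, $\chi=e^{2\pi\mathrm i/3}$ and $(\mathcal Sf)(t)=f(t-T/3)$.

The first lemma shows that small delay variations give access to ordered products of a kernel.

**Lemma 1.** Let $\Gamma,\Gamma^c$ be kernels and $\varpi\in\mathbb R$, with $\Gamma^c=0$ or $\varpi=0$. For small $\tau$, put
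$$\mathcal N=\mathcal N_\Gamma+(\chi\mathcal S+\chi^2\mathcal S^2)\mathcal N_{\Gamma^c},\qquad
W(\tau)=\frac1T\int_0^Te^{-\mathrm i\varpi t}\big[(I-\mathcal D_\tau\mathcal N)^{-1}(\tau I)\big](t)\,dt .$$
Let $X=X_{r-1}\cdots X_1$, where each $X_l$ is $\dot\Gamma(\sigma_l)$ or $\chi\dot\Gamma^c(\sigma_l)$ with $\sigma_l>0$. The empty product is $I$. Let $\Lambda$ be a real-linear map with $\Lambda(X)\ne0$. Then, for all large $T$ and every $\varepsilon>0$, there is a smooth $T$-periodic $\tau$ with $0\le\tau\le\varepsilon$, $|\dot\tau|\le\varepsilon$ and $\Lambda(W(\tau))\ne0$.

*Proof.* Choose $0<t_1<\dots<t_r$ with $t_{l+1}-t_l=\sigma_l$ and $e^{-\mathrm i\varpi t_r}=1$. Put $n_1=0$. Put $n_{l+1}=n_l$ if $X_l$ is of the first kind, and $n_{l+1}=n_l+1$ otherwise. Let $b_l\ge0$ be a narrow smooth bump of unit integral centred at $t_l+n_lT/3$, repeated with period $T$. For large $T$, the supports are disjoint modulo $T/3$.

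For $S\subseteq\{1,\dots,r\}$ let $\tau_S=\alpha\sum_{l\in S}b_l$. Then $\mathcal D_{\tau_S}=\sum_{l\in S}\mathcal D_{\alpha b_l}$. Expand
$$(I-\mathcal D_{\tau_S}\mathcal N)^{-1}(\tau_SI)=\sum_{j\ge0}(\mathcal D_{\tau_S}\mathcal N)^j\mathcal D_{\tau_S}I .$$
The alternating sum over $S$ retains exactly the products that contain every index $l$. Those with more than $r$ delay factors sum to $O(\alpha^{r+1})$. The operators $\alpha^{-1}\mathcal D_{\alpha b_l}$ are uniformly bounded and converge strongly to multiplication by $b_l$. Hence
$$\lim_{\alpha\to0}\frac{T}{\alpha^r}\sum_S(-1)^{r-|S|}W(\tau_S)=\sum_\pi\int_0^Te^{-\mathrm i\varpi t}\,b_{\pi(r)}\mathcal N\cdots\mathcal Nb_{\pi(1)}\,dt, \tag{1}$$
where $\pi$ ranges over the permutations of $\{1,\dots,r\}$.

For $l'\ne l$, the term $b_{l'}\mathcal Nb_l$ is an integral operator between two bump supports. As $T\to\infty$, exponential decay removes all its contributions except those with lag close to $t_{l'}-t_l$. These occur only if $l'>l$. Thus only the identity permutation survives in (1), and its limit tends to $X$ as the bump width tends to zero.

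Fix a small width and take $T$ large, so that $\Lambda$ does not annihilate (1). For every small $\alpha$, some $\tau_S$ then has the required properties. ∎

The second lemma detects unstable roots from a single residue.

**Lemma 2.** Let $0<\lambda_M\to0$. Let $H_M$ be square matrices of fixed size, meromorphic on $|s|\le\rho$, with no pole except at $0$, and uniformly bounded on $|s|=\rho$. Fix $j\ge1$ and put $\beta_M=\operatorname{Res}_{s=0}s^{j-1}\operatorname{tr}H_M(s)$. Suppose that

(a) $\limsup\operatorname{Re}\beta_M<0$, or

(b) $j\ge2$ and $\liminf|\operatorname{Im}\beta_M|>0$.

Then, for all large $M$, $\det(I+\lambda_MH_M(s))$ has a zero with $|s|<\rho$ and $\operatorname{Re}s>0$.

*Proof.* Write $\lambda=\lambda_M$. Let $s_l$ be the zeros in $0<|s|<\rho$, with multiplicity, and let $P_i=\sum_ls_l^i$. On the circle, $\log\det(I+\lambda H_M)=\lambda\operatorname{tr}H_M+O(\lambda^2)$. The argument principle and an integration by parts give
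$$P_i=-i\lambda\operatorname{Res}_{s=0}s^{i-1}\operatorname{tr}H_M+O(\lambda^2),\qquad i=1,2,\dots \tag{2}$$
Suppose that all $\operatorname{Re}s_l\le0$ along a subsequence. Then $P_1=O(\lambda)$ gives $\sum|\operatorname{Re}s_l|=O(\lambda)$. Next, $P_2=O(\lambda)$ gives $\sum|\operatorname{Im}s_l|^2=O(\lambda)$. Therefore
$$\operatorname{Re}P_1\le0,\quad \operatorname{Re}P_2\le O(\lambda^2),\quad \operatorname{Im}P_2=O(\lambda^{3/2}),\quad P_i=O(\lambda^{3/2})\ \ (i\ge3).$$
Under (a) or (b), this contradicts (2) for $i=j$. ∎

For a graph with a leader node $0$, the *grounded Laplacian* $L$ is the Laplacian with row and column $0$ removed. Vectors are extended by zero at the leader.

**Lemma 3.** Fix a finite connected graph with unit weights that contains the leader, and call it the core. Attach $b$ complete binary trees of depth $M$, each by one edge to its root. Let $\mathcal E$ be the $L$-invariant space of vectors that are constant on each level of each tree. There are $\gamma,c>0$, independent of $M$, such that:

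1. the $b$ smallest eigenvalues of $L|_{\mathcal E}$ are at most $2^{-M}$, and the others are at least $\gamma$;
2. a unit eigenvector with eigenvalue $\lambda$ is bounded by $c\sqrt\lambda$ on the core.

*Proof.* The form $f^*Lf$ is the sum of the squared differences across edges. Summing along paths to the leader gives $|f_i|^2\le c^2f^*Lf$ on the core. The indicators of the trees give the bound $2^{-M}$.

Suppose that $f\in\mathcal E$ vanishes on the leaves. On one tree, let $f_l$ be its value at level $l$ and put $g_l=2^{l/2}f_l$. That tree contributes
$$\sum_{l=1}^M|g_l-\sqrt2g_{l-1}|^2\ge(\sqrt2-1)^2\sum_{l=0}^M|g_l|^2$$
to $f^*Lf$. Hence $f^*Lf\ge\gamma\|f\|^2$ on a subspace of codimension $b$. The min-max principle completes the proof. ∎

## III. System description and problem formulation

A *network* is a connected undirected graph on $\{0,\dots,N\}$ with weights $a_{ij}=a_{ji}\ge0$ and $\sum_ja_{ij}\le4$ for $i\ge1$. The spectrum of $L$ therefore lies in $(0,8]$. The leader rests at the origin, and the other agents obey
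$$\dot x_i=u_i+d_i,\qquad d_i(t)=w_i(t)+\sum_{k=0}^q\bar d_{i,k}t^k ,$$
where $w_i$ is a residual disturbance. All interaction takes place through the delayed diffusive coupling of [1, Remark 1]:
$$(\mathcal Ly)_i(t)=\sum_{j=0}^Na_{ij}\big(y_i(t-\tau_{ij}(t))-y_j(t-\tau_{ij}(t))\big),\qquad y_0\equiv0 .$$
The delays are measurable and take values in $[0,\bar\tau]$.

Let $z_i\in\mathbb R^n$ stack $x_i$ and the controller states of all layers of agent $i$. A *protocol* is a real triple $(A,B,C)$, of any dimensions, with $Ae_1=0$. It defines the closed loop
$$\dot z_i=Az_i-B(\mathcal Ly)_i+e_1d_i,\qquad y_i=Cz_i . \tag{3}$$
The first row specifies $u_i$. The condition $Ae_1=0$ says that an agent cannot use its absolute position. This class contains the protocols of [1] with identical, linear and purely diffusive delayed couplings. It also allows arbitrary local filters and the exchange of any number of controller states. We write
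$$K=BC,\qquad G(s)=C(sI-A)^{-1}B .$$

**Definition 1.** A protocol *scalably rejects degree $q$* in a class of delays if the following hold for every network and all delays in the class:

1. when $d=0$, every solution of (3) tends to zero;
2. when $w=0$, every $x_i$ tends to zero, for all coefficients $\bar d_{i,k}$ and all initial data.

Delays are *homogeneous* if all $\tau_{ij}$ equal one function of time. They are *reciprocal* if $\tau_{ij}=\tau_{ji}$ for all $i,j\ge1$.

## IV. Technical results

**Proposition 1.** Fix any $\bar\tau>0$. A protocol (3) that scalably rejects degree $q$ exists exactly in the following cases.

| Delays in $[0,\bar\tau]$ | Degrees |
|---|---|
| constant, heterogeneous | every $q$ |
| time-varying, homogeneous | every $q$ |
| time-varying, heterogeneous, reciprocal | $q\le1$ |
| time-varying, heterogeneous | $q=0$ |

The negative parts follow from a general instability result. Let $\mathfrak A$ be the real algebra generated by $I$ and the matrices $CA^jB$, $j\ge0$. Let $U\subsetneq V$ be $\mathfrak A$-invariant subspaces with no invariant subspace strictly between them. Each $X$ in $\mathfrak A$, or in its complexification $\mathfrak A_{\mathbb C}$, induces a map $\bar X$ on $V/U$. We call $\bar G$ an *irreducible block* of $G$. In a suitable basis, all of $\mathfrak A$ is block triangular and $\bar G$ is a diagonal block of $G$.

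**Proposition 2.** Let $(A,B,C)$ be any real triple such that $A-\mu K$ is Hurwitz for all $\mu\in(0,6]$. Suppose that an irreducible block of $G$ has a pole of order $p\ge2$ at the origin. Then, for every $\varepsilon>0$, there are

- arbitrarily large networks with unit weights and degree at most three, and
- smooth periodic delays with $0\le\tau_{ij}\le\varepsilon$ and $|\dot\tau_{ij}|\le\varepsilon$,

for which (3) with $d=0$ has an exponentially growing solution. If $p\ge3$, the delays can be chosen reciprocal.

**Remark 1.** Two effects cause the instability. A varying delay converts slow motion into fast oscillations and back, which couples the layers of an irreducible block. In addition, one-way delays accumulate along a chain and act on its slowest mode as one large delay.

**Remark 2.** The negative parts also exclude any stronger property that implies Definition 1, such as size-independent gains. They concern the class (3) only. They do not cover absolute feedback, non-diffusive or delay-free channels, time stamps, nonlinear protocols, or gains that depend on the agent or the network.

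**Remark 3.** The protocols constructed below are exponentially stable on each network. Their rates and disturbance gains depend on the network.

### A. Proof of Proposition 2

Write $\bar G(s)=\sum_{j\le p}R_js^{-j}$, with $R_p\ne0$, and put $\ell(X)=\operatorname{tr}(\bar XR_p)$. Define
$$\Gamma_\mu(t)=Ce^{(A-\mu K)t}B,\qquad G_\mu=\hat\Gamma_\mu=G(I+\mu G)^{-1}.$$
These matrices lie in $\mathfrak A_{\mathbb C}$.

**Step 1: two algebraic facts.**

*(F1) The functional $\ell$ is nonzero on every two-sided ideal of $\mathfrak A$ that contains $G(s)$ for all large real $s$.*

The image $\bar{\mathfrak A}$ acts faithfully and irreducibly on $V/U$. By Wedderburn's theorem [14], such a finite-dimensional algebra has no two-sided ideals except $0$ and itself. The ideal $\{Y:\operatorname{tr}(\bar{\mathfrak A}Y)=0\}$ does not contain $I$, so it is zero. Since $0\ne R_p\in\bar{\mathfrak A}$, we get $\ell\ne0$. An ideal as in (F1) has nonzero image, hence image $\bar{\mathfrak A}$.

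*(F2) Let $\mathsf m$ be a finite signed measure with compact support in $(0,6]$ and nonzero total mass, and let $\Gamma=\int\Gamma_\mu\,d\mathsf m(\mu)$. For large real $s$, the matrix $G(s)$ is a linear combination of nonempty products of matrices $\dot\Gamma(\sigma)$, $\sigma>0$. In particular, these products and $I$ span $\mathfrak A$.*

Indeed, $\Gamma(t)=-\int_t^\infty\dot\Gamma$, so $\hat\Gamma(s)$ lies in the span of the $\dot\Gamma(\sigma)$. Moreover, $\hat\Gamma=F(G)$ with $F(v)=\int v(1+\mu v)^{-1}d\mathsf m(\mu)$. Since $F(0)=0$ and $F'(0)\ne0$, the matrix $G(s)$ is, for large $s$, a convergent power series in $\hat\Gamma(s)$ without constant term.

**Step 2: reduction to the slowest mode.**

We use graphs as in Lemma 3, of degree at most three, so that $\|L\|\le6$. Only links in the core are delayed, and the delays do not depend on $M$.

For each delayed link $e=(i,j)$, let row $e$ of a matrix $\nabla$ evaluate $y_i-y_j$. Let column $e$ of a matrix $J$ be the indicator of $i$ if only $\tau_{ij}$ is nonzero. If the link is delayed reciprocally, let that column be the transpose of row $e$ of $\nabla$. Then $\|\nabla\|,\|J\|\le\sqrt6$ and
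$$\mathcal Ly=Ly-J\delta,\qquad \delta_e(t)=\int_{t-\tau_e(t)}^t(\nabla\dot y)_e . \tag{4}$$

We take $T$ such that $\mathrm ij\omega$ is not an eigenvalue of $A$ for any integer $j\ne0$. This excludes countably many periods and ensures that
$$c_T=1+\sup_{j\ne0,\ \mu\in[0,6]}\|j\omega\,G_\mu(\mathrm ij\omega)\|<\infty .$$
All delays will be at most $\varepsilon_T=1/(24c_T)$. This bound does not depend on the graph.

We seek solutions $z=e^{st}\tilde z$, $\delta=e^{st}\tilde\delta$, with $\tilde z$ periodic and $\mathcal E$-valued. In Step 4 we impose one more symmetry, which all the operators respect. In both cases, $L$ acting on the admissible constant signals has one eigenvalue $\lambda=\lambda_M\to0$, and its other eigenvalues there are at least $\gamma$. Let $\phi$ be a unit eigenvector for $\lambda$ and put $\psi=\phi/\sqrt\lambda$.

Let $\Pi$ be the orthogonal projection onto the constant signals $\phi\otimes\zeta$, and write $\tilde z=\phi\otimes\zeta+z^\perp$. The complementary part of (3) gives
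$$z^\perp=(s+\partial_t-A+L\otimes K)^{-1}(I-\Pi)(J\otimes B)\tilde\delta .$$
Define $\mathcal N_s\tilde\delta=(\nabla\otimes C)(s+\partial_t)z^\perp$.

There is $\rho\in(0,1]$, independent of $M$, such that these maps are holomorphic on $|s|\le\rho$ and $\|\mathcal N_s\|\le6c_T$. For nonzero harmonics this follows from the definition of $c_T$. For the zero harmonic, only $\mu\in[\gamma,6]$ occurs, and $sG_\mu(s)\to0$ uniformly as $s\to0$. We also take $\rho$ smaller than the modulus of each nonzero eigenvalue of $A$.

Let $\mathcal D_s$ act as $\mathcal D_{\tau_e,s}$ on link $e$. Then $\|\mathcal D_s\mathcal N_s\|\le1/2$, and (4) becomes
$$\tilde\delta=(I-\mathcal D_s\mathcal N_s)^{-1}\mathcal D_s(\nabla\phi\otimes sC\zeta).$$
The remaining equation is
$$\big[sI-A+\lambda B(I-sQ_M(s))C\big]\zeta=0,$$
where
$$Q_M(s)=\big\langle(J\psi)^*(I-\mathcal D_s\mathcal N_s)^{-1}\mathcal D_s\nabla\psi\big\rangle . \tag{5}$$
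By Lemma 3, $Q_M$ is holomorphic and bounded on $|s|\le\rho$, uniformly in $M$. Its Neumann series involves only scalar operations and the matrices $G_\mu$, so $Q_M(s)\in\mathfrak A_{\mathbb C}$.

For $s\ne0$, a nonzero $\zeta$ exists whenever $\det(I+\lambda(I-sQ_M)G)=0$. By block triangularity, this determinant has the factor $\det(I+\lambda H_M)$, with $H_M=(I-s\bar Q_M)\bar G$. Furthermore,
$$\operatorname{Res}_{s=0}s^{p-2}\operatorname{tr}H_M=\operatorname{tr}R_{p-1}-\ell(Q_M(0)).$$
Apply Lemma 2 with $j=p-1$, and take the real or imaginary part of the resulting solution. We obtain exponential growth for all large $M$ if
$$\liminf_M\operatorname{Re}\ell(Q_M(0))>\operatorname{tr}R_{p-1}, \tag{6}$$
or if
$$p\ge3\quad\text{and}\quad\liminf_M|\operatorname{Im}\ell(Q_M(0))|>0 . \tag{7}$$
At $s=0$, the multiplier of $\mathcal N_0$ on the zero harmonic vanishes. The projection $\Pi$ can therefore be ignored when computing $Q_M(0)$.

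**Step 3: one-way delays give (6).**

The core is a chain of $k$ diamonds. Diamond $j$ has nodes $l_j,a_j,a_j',r_j$. The nodes $a_j$ and $a_j'$ are adjacent to each other and to both $l_j$ and $r_j$. Join the leader to $l_1$, join $r_j$ to $l_{j+1}$, and attach one tree to $r_k$.

The eigenvector $\phi$ can be taken positive, and $\phi(a_j)=\phi(a_j')$. View $\phi$ as an electric potential. The current through each successive cross-section equals $\lambda$ times the sum of $\phi$ beyond it. It is therefore at most $\phi(l_1)$. On the core, it equals $\phi(l_1)+O(\lambda^{3/2})$.

The cross-sections have total resistance $2k+1$ up to the root, and less than $1$ inside the tree. The dissipated energy is $\lambda$. With $\iota=\psi(l_1)$, it follows that, for fixed $k$ and $M\to\infty$,
$$\frac1{2k+2}\le\iota^2\le\frac1{2k+1}+o(1),\qquad \psi(a_j)=(2j-\tfrac12)\iota+o(1).$$

Let $o_j=l_j$ for all $j$, or $o_j=r_j$ for all $j$. Then $g_j=\psi(a_j)-\psi(o_j)=\pm\iota/2+o(1)$, and the sign is ours to choose. With that sign,
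$$\pm\sum_j\psi(a_j)g_j\ge\frac k8-o(1),\qquad \Big(\sum_j\psi(a_j)^2\Big)^{1/2}\|g\|\le k+o(1). \tag{8}$$

Apply Lemma 1 with $\Gamma=\Gamma_4$, $\Gamma^c=0$, $\varpi=0$ and $\Lambda=\ell$. Its hypothesis holds by (F1) and (F2). We obtain an admissible period $T$ and a delay $\tau$, with $\tau,|\dot\tau|\le\min(\varepsilon,\varepsilon_T)$, such that the real number $\theta=\ell(W(\tau))$ is nonzero. Choose the side $o_j$ so that the sign in (8) is that of $\theta$.

For $\alpha\in(0,1)$, let $a_j$ hear $o_j$ with delay $\alpha\tau$, and hear $a_j'$ with delay $\tau$. All other delays are zero. In (5) at $s=0$, let $\delta_j'$ and $\delta_j''$ be the matrix-valued signals on these two links. Their sum $f_j$ is the total injection at $a_j$.

The difference of the indicators of $a_j$ and $a_j'$ is an eigenvector of $L$ with eigenvalue $4$. Only the injection at $a_j$ excites it. Consequently,
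$$\delta_j''=\mathcal D_\tau\mathcal N_{\Gamma_4}f_j,\qquad f_j=(I-\mathcal D_\tau\mathcal N_{\Gamma_4})^{-1}\delta_j',\qquad \delta'=\alpha\tau g+\mathcal D_{\alpha\tau}\mathcal N'f .$$
Here $\mathcal N'$ maps the injections to the derivatives of the differences on the links $(a_j,o_j)$, and $\|\mathcal N'\|\le6c_T$. Hence $\delta'=\alpha\tau g+O(\alpha^2\|g\|)$, uniformly in $k$ and $M$.

Since $Q_M(0)=\sum_j\psi(a_j)\langle f_j\rangle$, the estimates (8) and the Cauchy–Schwarz inequality give
$$\liminf_M\ell(Q_M(0))\ge k\big(\alpha|\theta|/8-c'\alpha^2\big),$$
with $c'$ independent of $k$ and $\alpha$. Fix $\alpha$ so that the bracket is positive, and then take $k$ large. This proves (6).

**Step 4: reciprocal delays give (7).**

Let $p\ge3$. The core now consists of the leader, a hub, and nodes $a_0,a_1,a_2$, each adjacent to both the hub and the leader. Attach one tree to each $a_\nu$. Delay the link between $a_\nu$ and the hub by $\tau(t-\nu T/3)$ in both directions.

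Let $\mathsf r$ rotate the three branches. We impose the symmetry
$$\tilde z_{\mathsf r(i)}(t+T/3)=\chi\tilde z_i(t),\qquad\text{so that}\qquad \tilde\delta_\nu=\chi^\nu\mathcal S^\nu\tilde\delta_0 .$$
Each of the three eigenspaces of the rotation contains a combination of the tree indicators. By Lemma 3, each therefore contains exactly one small eigenvalue, as Step 2 requires.

The vector $\phi$ vanishes at the hub and can be taken positive on branch $0$. That branch dissipates the energy $\lambda/3$. Its currents are at most $2\phi(a_0)$, and its resistance is less than $5/2$. Hence $3\psi(a_0)^2\ge1/10$.

Let $\nabla_\nu$ be the row of $\nabla$ for branch $\nu$. Define spectral measures by
$$\int F\,d\mathsf m_M=\nabla_0F(L)\nabla_0^{\mathsf T},\qquad \int F\,d\mathsf m_M^c=\nabla_0F(L)\nabla_1^{\mathsf T}=\nabla_0F(L)\nabla_2^{\mathsf T}.$$
Their masses are $2$ and $1$, and their total variations are at most $2$. Each moment is independent of $M$ for large $M$, so they converge weakly to measures $\mathsf m$ and $\mathsf m^c$. Every unit eigenvector $\phi'$ satisfies $|\nabla_\nu\phi'|^2\le\phi'^*L\phi'$. Thus the small eigenvalues carry vanishing mass, and both limits are supported in $[\gamma,6]$.

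Let $\Gamma$ and $\Gamma^c$ be the kernels that (F2) associates with these limits. By the symmetry, (5) reads
$$Q_M(0)=3\psi(a_0)^2\,W_M(\tau),$$
where $W_M$ is the matrix of Lemma 1 built from $\mathsf m_M$ and $\mathsf m_M^c$, with $\varpi=0$. The Fourier multipliers are uniformly bounded and converge at every harmonic. The Neumann series converges uniformly in $M$. Hence $W_M(\tau)\to W(\tau)$.

By (F2), the ideal generated by the matrices $\dot\Gamma^c(\sigma)$ contains $G(s)$ for large $s$. By (F1), and (F2) applied to $\Gamma$, there are possibly empty products $X,Y$ of values of $\dot\Gamma$ such that $\ell(X\dot\Gamma^c(\sigma)Y)\ne0$ for some $\sigma>0$. This number is real, so
$$\operatorname{Im}\ell\big(X\,\chi\dot\Gamma^c(\sigma)\,Y\big)\ne0 .$$
Lemma 1 with $\Lambda=\operatorname{Im}\ell$ gives an admissible period and a delay with $\tau,|\dot\tau|\le\min(\varepsilon,\varepsilon_T)$ and $\operatorname{Im}\ell(W(\tau))\ne0$. This proves (7). ∎

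### B. Proof of Proposition 1: necessity

Suppose that a protocol scalably rejects degree $q\ge1$ in one of the last two classes. Zero delays are allowed, and every $\mu\in(0,6]$ is an eigenvalue of $L$ for some network with $N\le2$. Hence $A-\mu K$ is Hurwitz for these $\mu$.

We show that an irreducible block of $G$ has a pole of order at least $q+1$ at the origin. Proposition 2 then excludes $q\ge1$ for general delays and $q\ge2$ for reciprocal delays.

Put
$$c=Ce_1,\qquad g(s)=e_1^{\mathsf T}(sI-A+K)^{-1}B,\qquad Y(s)=C(sI-A+K)^{-1}e_1=\sum_{j\ge0}Y_js^j .$$
Since $Ae_1=0$, we have $(K-A)e_1=Bc$ and $C(sI-A)^{-1}e_1=c/s$. Therefore
$$g(0)c=1,\qquad s\,(I+G(s))\,Y(s)=c . \tag{9}$$
Define the invariant subspaces
$$V=\mathfrak Ac,\qquad U_0=\{\xi\in V:\ g(s)X\xi\equiv0\text{ for all }X\in\mathfrak A\}.$$
By (9), all $Y_j$ lie in $V$, and $c\notin U_0$.

We claim that $Y_0,\dots,Y_{q-1}\in U_0$. Consider one agent joined to the leader with weight $1$ and a small smooth $T$-periodic delay $\tau$. For small $|s|$, the disturbance $e^{st}$ admits a solution $e^{st}\tilde z(s,t)$, with $\tilde z$ periodic in $t$ and holomorphic in $s$. By (4), its first component is
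$$\tilde x(s,\cdot)=x^0(s)+s\,\mathcal X_sY(s),\qquad \mathcal X_s=\mathcal G_s(I-\mathcal D_{\tau,s}\mathcal N_s)^{-1}\mathcal D_{\tau,s}.$$
Here $x^0(s)$ is the delay-free value. The operators $\mathcal G_s$ and $\mathcal N_s$ have the multipliers $g(s+\mathrm ij\omega)$ and $(s+\mathrm ij\omega)G_1(s+\mathrm ij\omega)$. Signals with values in $U_0$ are kept there by $\mathcal D_{\tau,s}$ and $\mathcal N_s$, and are annihilated by $\mathcal G_s$. Hence $\mathcal X_sU_0=0$.

Differentiating $j$ times at $s=0$ produces a solution for the disturbance $t^j$. A periodic function that tends to zero vanishes. By induction on $j\le q$, rejection therefore forces $\tilde x=O(s^{q+1})$. The case $\tau=0$ gives $x^0=O(s^{q+1})$, and thus $\mathcal X_sY(s)=O(s^q)$.

Suppose that $Y_j$, with $j<q$, is the first coefficient outside $U_0$. Then $\mathcal X_0Y_j=0$ for every such delay $\tau$. On the other hand, (F2) gives a product $X$ of values of $\dot\Gamma_1$, and some $\varpi>0$, with $g(\mathrm i\varpi)XY_j\ne0$. Take $T$ to be a large multiple of $2\pi/\varpi$. The Fourier coefficient of $\mathcal X_0Y_j$ at frequency $\varpi$ is $g(\mathrm i\varpi)W(\tau)Y_j$, with $\Gamma=\Gamma_1$ and $\Gamma^c=0$. By Lemma 1, it is nonzero for some small $\tau$. This contradiction proves the claim.

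Let $U$ be a maximal proper invariant subspace of $V$ that contains $U_0$. Since $c$ generates $V$, its class $\bar c$ in $V/U$ is nonzero. On $V/U$, equation (9) becomes
$$s\,(I+\bar G(s))\,\bar Y(s)=\bar c,\qquad \bar Y(s)=O(s^q).$$
Hence $\bar G$ has a pole of order at least $q+1$. ∎

### C. Proof of Proposition 1: sufficiency

We first record a positivity argument of the kind used in [11].

**Lemma 4.** If $0<\kappa\bar\tau\le1/(4e)$, then $\dot y=-\kappa\mathcal Ly+w$ is exponentially stable on every network, for all delays. With $\eta=L^{-1}\mathbf 1>0$ and $w$ bounded,
$$\limsup_{t\to\infty}|y_i(t)|\le\frac{\eta_i}{\kappa}\limsup_{t\to\infty}\|w(t)\|_\infty .$$

*Proof.* Consider times $t\ge\bar\tau$, and replace $y$ by the constant $y(0)$ for $t<0$. Put $f=\dot y+y/\bar\tau$, so that $y(t)=\int_{-\infty}^te^{-(t-\sigma)/\bar\tau}f(\sigma)\,d\sigma$. Then $f=\mathcal Kf+w$, where $\mathcal Kf=y/\bar\tau-\kappa\mathcal Ly$.

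The integral kernel of $\mathcal K$ is nonnegative off the diagonal. Its diagonal entries are at least $(1/\bar\tau-4e\kappa)e^{-(t-\sigma)/\bar\tau}\ge0$. Moreover, $\mathcal K\eta=\eta-\kappa\bar\tau\mathbf 1$. Thus $\mathcal K$ is a contraction in the norm $\sup_t\max_i|f_i|/\eta_i$. Its kernel decays exponentially, so it remains a contraction with a weight $e^{\nu t}$ for small $\nu>0$. This proves exponential stability.

Let $b=\max_i\limsup|f_i|/\eta_i$. At a maximising index, $b\eta_i\le b(\eta_i-\kappa\bar\tau)+\limsup\|w\|_\infty$. The stated bound follows. ∎

**Degree zero for general delays, and every degree for constant delays.** We use serial consensus [5] in partial-fraction form. For $q=0$, its coupling resembles that of the PI estimator of [12].

Put $m=q+1$. Choose distinct $\kappa_0,\dots,\kappa_m\in(0,1/(4e\bar\tau)]$, and let $\alpha_l=\prod_{j\ne l}\kappa_l/(\kappa_l-\kappa_j)$. Then
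$$\sum_{l=0}^m\frac{\alpha_l}{s+\kappa_l\mu}=\frac{s^m}{\prod_l(s+\kappa_l\mu)} . \tag{10}$$
In particular, $\sum\alpha_l=1$ and $\sum\alpha_l/\kappa_l=0$. Take the closed loop
$$\dot y^{l}=-\kappa_l\mathcal Ly^{l}+d,\qquad x=\sum_l\alpha_ly^{l},$$
where superscripts label layers. In the coordinates $(x,y^1-y^0,\dots,y^m-y^0)$, it has the form (3) with $A=0$. It is exponentially stable by Lemma 4.

For constant $d$, the point $y^l=L^{-1}d/\kappa_l$ is an equilibrium for all delays, and it has $x=0$. For constant delays, $\mathcal L$ has a transfer matrix $L(s)$ with $L(0)=L$. By (10), the transfer matrix from $d$ to $x$ is $s^m\prod_l(sI+\kappa_lL(s))^{-1}$. It has a zero of order $m$ at the origin, so degree $q$ is rejected.

**Degree one for reciprocal delays.** Choose $\kappa>0$ with $17\kappa\bar\tau<1$, and take
$$\dot y=-\kappa\mathcal Ly+r+d,\qquad \dot r=-\kappa^2\mathcal Ly,\qquad \dot x=-\kappa\mathcal Lx+\dot y .$$
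In the coordinates $(x,y-x,r)$, this has the form (3).

We treat the subsystem $(y,r)$ by the small-gain method of [13]. Let $\nabla$ be the weighted incidence matrix of all links. Reciprocity gives $\mathcal Ly=Ly-\nabla^{\mathsf T}\delta$, with $\delta$ as in (4). The map $\nabla\dot y\mapsto\delta$ has $L^2$ gain at most $\bar\tau$. The delay-free subsystem is Hurwitz, and the gain of $\delta\mapsto\nabla\dot y$ is at most
$$\sup_{0<\mu\le8,\ s\in\mathrm i\mathbb R}\left|\frac{\mu\kappa s^2+\mu\kappa^2s}{s^2+\mu\kappa s+\mu\kappa^2}\right|\le17\kappa . \tag{11}$$
Indeed, the second term of the numerator contributes at most $\kappa$. The first contributes at most $|s|\le4\kappa$ if $|s|^2\le2\mu\kappa^2$, and at most $2\mu\kappa\le16\kappa$ otherwise.

The loop gain is less than one. On each network, it remains so with a weight $e^{\nu t}$ for small $\nu>0$. Hence $(y,r)$ is exponentially stable.

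If $d$ is affine in $t$, then $y=\kappa^{-2}L^{-1}\dot d$ and $r=\kappa Ly-d$ solve this subsystem for all delays. This $y$ is constant, so $\dot y\to0$ exponentially along every solution. Lemma 4 gives $x\to0$.

**Every degree for homogeneous delays.** Put $m=q+1$, $c_l=\binom{m+1}{l+1}$, $y^0=x$ and $r^{m+1}=0$. Take
$$u=r^1-c_0\kappa\mathcal Lx,\qquad \dot r^l=r^{l+1}-c_l\kappa^{l+1}\mathcal Ly^l,\qquad \dot y^l=-y^l+\mathcal Ly^{l-1},\quad 1\le l\le m .$$
For polynomial $d$ of degree at most $q$, one solution is $x=y^l=0$, $r^l=-d^{(l-1)}$. It therefore suffices to prove stability for $d=0$.

A homogeneous delay allows us to diagonalise $L$. In the mode with eigenvalue $\mu$, put $\epsilon=\kappa\mu$. Divide the state $y^l$ by $\mu^l$ and the state $r^l$ by $\epsilon^l$, and keep the same names. With $r^0=x$ and $\Delta_l(t)=y^l(t-\tau(t))-x(t)$, we obtain
$$\dot r^l=\epsilon\,(r^{l+1}-c_lr^0-c_l\Delta_l)\quad(0\le l\le m),$$
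$$\tfrac{d}{dt}(y^l-x)=-(y^l-x)+\Delta_{l-1}-\dot x\quad(1\le l\le m).$$
For $\Delta=0$, the first system has characteristic polynomial $(s+\epsilon)^{m+1}$.

Let $[f]=\sup_{\bar\tau\le t\le t_1}e^{\epsilon t/2}|f(t)|$. For $\epsilon\le1$, variation of constants and induction on $l$ give
$$[r]\le b_0+b[\Delta],\qquad [\Delta]\le b_0+b[\dot x],\qquad [\dot x]\le b\epsilon\,([r]+[\Delta]).$$
Here $b$ depends only on $m$ and $\bar\tau$, and $b_0$ does not depend on $t_1$. Since $\epsilon\le8\kappa$, one sufficiently small $\kappa$ closes these inequalities for all $\mu\in(0,8]$. All states then decay exponentially. ∎

## V. Application Example

### A. Formations with relative position measurements

Consider vehicles $x_i^{(\nu)}=u_i$. Each runs a copy of one linear time-invariant controller of any order, with state $\xi_i$ and input $(\mathcal Ly)_i$, where $y_i=cx_i+C_\xi\xi_i$. Thus the controllers use relative positions and differences of controller states. The collaborative scale-free designs of [7] are based on information of this kind.

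**Corollary 1.** Suppose that such a controller stabilises every network without delays. If $\nu\ge2$, arbitrarily small smooth periodic delays destabilise some network with unit weights and degree at most three. If $\nu\ge3$, reciprocal delays suffice.

*Proof.* The closed loop has the form (3), with $Ae_1=0$, and with $Ae_j=e_{j-1}$ and $Ce_j=0$ for $2\le j\le\nu$. Since $A-K$ is invertible and $(K-A)e_1=Bc$, we have $c\ne0$.

The function $Y(s)=C(sI-A+K)^{-1}e_\nu$ is holomorphic at $0$ and satisfies $s^\nu(I+G)Y=c$. Its Taylor coefficients lie in $V=\mathfrak Ac$. Pass to the quotient of $V$ by a maximal proper invariant subspace. There $\bar c\ne0$, so $\bar G$ has a pole of order at least $\nu$. Proposition 2 applies. ∎

### B. An explicit case

The standard formation law $\ddot x=-\mathcal L(\kappa\dot x+\kappa^2x)$ has $G(s)=\kappa/s+\kappa^2/s^2$, as does diffusive PI control of single integrators. Take $\kappa=0.5$ and $\bar\tau=0.1$. By (11), every network is stable under all reciprocal time-varying delays.

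Now take a path $0,1,\dots,k$ and attach a binary tree of depth $M$ to node $k$. Let each node $j\le k$ hear node $j-1$ with the constant delay $0.1$, and let all other delays be zero.

Step 2 of Section IV-A applies with constant signals only. No smallness of the delay is needed, because $\mathcal N_s=O(|s|)$ on these signals. The resistance argument of Step 3 gives $\psi_j=j\iota+o(1)$, with $\iota^2\ge1/(k+2)$. Hence
$$Q_M(0)=0.1\sum_{j=1}^k\psi_j(\psi_j-\psi_{j-1})\ge0.05\,(k-1)-o(1).$$
Condition (6) reads $\liminf Q_M(0)>1/\kappa=2$. Thus $42$ one-way delays of $0.1$ destabilise this network once the tree is deep enough.

## VI. Conclusions and future work

For single integrators with identical linear time-invariant diffusive protocols on undirected networks, the largest degree that can be scalably rejected depends on the structure of the delays and not on their bound. Neither heterogeneity nor time variation alone limits it. Together, they limit it to one for reciprocal delays and to zero in general, whatever the number of layers.

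The proof does not estimate the size of the smallest unstable network, and it does not settle whether unweighted paths already exhibit the obstruction. Protocols that are nonlinear, or that combine delay-free sensing with delayed communication, also remain to be studied.
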